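# When Is Local Gaussian Conditioning Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian variables, conditional dependence can be computed from the pairs by inverting a matrix. The local Gaussian partial correlation applies this rule point by point to non-Gaussian variables. We determine when the rule is exact, in the sense that some local covariance matrix reproduces the slopes of both the pairwise and the full conditional quantile functions. We assume a positive density on a product of intervals, real analytic conditional distribution functions, and at least three variables that do not split into independent groups. The rule is then exact either everywhere or almost nowhere. It is exact if and only if, up to monotone transformations, the variables are ratios of independent chi variables along the edges of a tree, together with Gaussian and generalized Gaussian variables scaled at its vertices, one scale being allowed to be constant. A single vertex gives the Gaussian and Student copulas, and stars give the Clayton copula. Other trees give further copulas that satisfy the simplifying assumption for every vine. Under our assumptions, these are all the copulas with that property whose pairwise slopes satisfy a symmetry identity. Without the identity, we show that such a copula is still determined by finitely many derivatives at a nondegenerate point.

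## 1 Introduction

Conditional dependence underlies graphical models, vine copulas and Granger causality. It is hard to estimate because it involves all the variables at once. The Gaussian distribution is an exception, since its partial correlations can be computed from the pairs:

$$\rho_{12|3}=\frac{\rho_{12}-\rho_{13}\rho_{23}}{\sqrt{1-\rho_{13}^2}\sqrt{1-\rho_{23}^2}}.\tag{1}$$

Otneim and Tjøstheim (2022) propose to keep this rule outside the Gaussian family. Building on Tjøstheim and Hufthammer (2013) and Otneim and Tjøstheim (2018), they attach a Gaussian distribution to each point $x$ and insert its correlations in (1). The result is the local Gaussian partial correlation (LGPC). In the version meant for many variables, each local correlation depends on two coordinates only. This raises a basic question: for which distributions does Gaussian conditioning, applied locally to the pairs, give the true conditional dependence?

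The purpose of this paper is to answer that question without committing to a method of local fitting. Gaussian conditioning predicts how far the conditional distribution of one variable moves when another variable is changed. In a general distribution, the true movement at $x$ is the slope of the conditional quantile through $x$. We call local Gaussian conditioning *exact* at $x$ if some covariance matrix predicts these slopes correctly.

Theorem 1 lists the exact distributions in every dimension $p\ge3$. It assumes full support, analytic conditional distribution functions, and that the variables do not split into independent groups. The answer is a class of models indexed by trees. These allow heavy tails and local correlations that change sign, but they form only countably many parametric families. For every other distribution under these assumptions, every choice of local covariance matrix fails at almost every point.

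Exactness turns out to be closely tied to the simplifying assumption for vine copulas, and the tree models extend the short list of copulas known to satisfy it for every vine. We discuss that literature in Section 5.

The paper proceeds as follows. Section 2 introduces the slopes, and Section 3 defines exactness and derives its properties. The classification and examples come in Section 4. Section 5 treats conditional independence and simplified copulas. The longer proofs are in the Appendix.

## 2 Marginal and partial slopes

Let $X=(X_1,\dots,X_p)$ have density $f$ on a product $I=I_1\times\dots\times I_p$ of open intervals. Write $f_S$ for the marginal densities and, for $i\notin S$,

$$u_{i|S}(x)=P(X_i\le x_i\mid X_S=x_S).$$

We call $X$ **regular** if every $u_{i|S}$ has a version that is real analytic on $I$, satisfies $\partial_iu_{i|S}>0$, and maps $I_i$ onto $(0,1)$ for each $x_S$. All $f_S$ are then positive and analytic, and marginal and conditional distributions are again regular. We use throughout that an analytic identity valid on a set of positive measure is valid everywhere. We call $X$ **indecomposable** if it does not split into two independent subvectors.

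The slope of $X_i$ on $X_j$ given $X_S$ is

$$a_{ij|S}(x)=-\frac{\partial_ju_{i|S\cup j}(x)}{\partial_iu_{i|S\cup j}(x)}.$$

It is the derivative in $x_j$ of the conditional quantile of $X_i$ that passes through $x$. It vanishes identically if and only if $X_i\perp X_j\mid X_S$, and for Gaussian variables it is the partial regression coefficient. A change of coordinates $y_i=y_i(x_i)$ multiplies it by $y_i'/y_j'$.

We write $a_{ij}=a_{ij}(x_i,x_j)$ when $S$ is empty, and $b_{ij}$ when $S$ contains all the remaining indices. Put $a_{ii}=1$, $A_S=(a_{ij})_{i,j\in S}$, and

$$r_{ij|S}=a_{ij|S}\,a_{ji|S}.$$

This product does not depend on the coordinates, and in the Gaussian case it is the squared partial correlation. Choi and Shin (2022) use a similar product of linear quantile regression slopes as a measure of dependence.

**Lemma 1.** *Let $(X_1,X_2)$ be regular.*

1. *The function $r_{12}$ is not identically $1$.*
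2. *If $a_{12}=e(x_1)k(x_2)\not\equiv0$ and $J$ is a maximal interval on which $e\neq0$, then $t=\int dx_1/e$ maps $J$ onto $\mathbb R$.*

*Proof.* The level curves of $u_{1|2}$ solve $dx_1/dx_2=a_{12}$ and exist for all $x_2\in I_2$. The derivative of $u_{2|1}$ along them is $(1-r_{12})\partial_2u_{2|1}$. If $r_{12}\equiv1$, then $U=u_{2|1}(X)$ is a function of $u_{1|2}(X)$, and hence independent of $X_2$. But $U$ is independent of $X_1$, and given $X_1$ it increases strictly with $X_2$. It therefore has positive covariance with $u_{2|\emptyset}(X)$, a contradiction.

In part 2, a level curve that starts in $J$ stays there, and $t$ changes by $\int k\,dx_2$ along it. The interval $t(J)$ is thus invariant under a nonzero translation and its inverse. ∎

Least squares coefficients obey the recursion of Yule (1907) and Cochran (1938). Its local form is

$$a_{ik}=\sum_{j\in S}a_{ij|S\setminus j}\,a_{jk},\qquad k\in S,\ i\notin S.\tag{2}$$

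Cox (2007) showed that quantile slopes satisfy such a relation after conditional averaging. We shall need it pointwise. In terms of the vector fields

$$\xi_k=\sum_i a_{ik}\,\partial_i,$$

equation (2) says that $\xi_ku_{i|S}=0$.

## 3 Exact local Gaussian conditioning

### 3.1 Definition

A regular vector $X$ is **exact at $x$** if there is a positive definite matrix $\Sigma=\Sigma(x)$, with inverse $\Omega$, such that

$$a_{ij}(x)=\frac{\Sigma_{ij}}{\Sigma_{jj}},\qquad b_{ij}(x)=-\frac{\Omega_{ij}}{\Omega_{ii}},\qquad i\ne j.\tag{3}$$

It is **exact** if this holds at every point. The first equation says that the local Gaussian fits the pairs. The second says that conditioning it on all the other variables gives the right answer. We assume nothing about how $\Sigma(x)$ is obtained or how it varies with $x$. Exactness is unaffected by monotone analytic changes of the coordinates.

The symmetry of $\Sigma$ implies the **cycle identity**

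$$a_{ij}a_{jk}a_{ki}=a_{ji}a_{kj}a_{ik}\qquad\text{for all }i,j,k,\tag{4}$$

which involves only the pair copulas. Finally, we call $X$ **totally simplified** if, for all $i,j$ and $S$, the copula of $(X_i,X_j)$ given $X_S=x_S$ does not depend on $x_S$. This is the simplifying assumption for all vines at once.

### 3.2 Properties

**Proposition 1.** *For regular $X$ the following are equivalent:*

- *(i) equation (2) holds whenever $S$ is the complement of $\{i\}$;*
- *(ii) equation (2) holds for all $S$;*
- *(iii) $X$ is totally simplified.*

*They imply the following properties.*

1. *No $\det A_S$ vanishes identically, and*
$$\det A_{S\cup\{i,j\}}\,\det A_S=\det A_{S\cup i}\,\det A_{S\cup j}\,(1-r_{ij|S}).\tag{5}$$
2. *For each $k$,*
$$\xi_k\log f+\operatorname{div}\xi_k=f_k'/f_k.\tag{6}$$
*Consequently, two regular totally simplified laws with the same bivariate margins coincide.*
3. *In every trivariate margin, the bracket $[\xi_j,\xi_k]$ is a linear combination of $\xi_j$ and $\xi_k$ wherever $r_{jk}\ne1$. The coefficients depend only on $(x_j,x_k)$.*

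*Proof.* Assume (i), fix $k$, and let $-i$ denote the complement of $\{i\}$, where $i\neq k$. Differentiating $\xi_ku_{i|-i}=0$ in $x_i$ gives
$$\xi_k\log(f/f_{-i})+\partial_ia_{ik}=0.$$
The left side of (6) is therefore free of $x_i$ for every $i\ne k$.

The flow of $\xi_k$ from one value of $x_k$ to another moves each $x_i$ along a level curve of $u_{i|k}$. It is thus a product of increasing bijections. By Liouville's formula it carries the density on the first slice to a constant multiple of the density on the second, so it carries conditional law to conditional law. This proves (6). A product of increasing maps also preserves conditional distribution functions, which proves (ii). Clearly (ii) implies (i).

Assume (ii), and let $M$ be the Schur complement of $A_S$ in $A_{S\cup\{i,j\}}$. Equation (2) gives $M_{ij}=a_{ij|S}M_{jj}$ and $M_{ji}=a_{ji|S}M_{ii}$, and hence (5). Lemma 1, applied to conditional laws, gives $r_{ij|S}\not\equiv1$. Property 1 follows by induction on $|S|$. Equations (6) then determine $\nabla\log f$ from the bivariate margins, which completes property 2.

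Next write
$$u_{i|T\cup j}=H(u_{i|T},u_{j|T};x_T),$$
where $H$ is the derivative of the conditional copula in its second argument. Under (ii), applying $\xi_k$ with $k\in T$ gives $\sum_{l\in T}a_{lk}\,\partial H/\partial x_l=0$. By property 1, $H$ is free of $x_T$, which is (iii). Conversely, if $H$ is always free of $x_T$, the same representation gives (ii) by induction, starting from $\xi_ku_{i|k}=0$.

Finally, $\xi_j$ and $\xi_k$ annihilate $u_{i|jk}$, and so does their bracket. Where $r_{jk}\ne1$ they span the kernel of $du_{i|jk}$. Components $j$ and $k$ determine the coefficients, which proves property 3. ∎

Equation (3) implies (i), because $\Omega\Sigma$ is diagonal. For an exact law, (ii) then shows that *every* slope is the corresponding regression coefficient of $\Sigma(x)$. The local partial correlations computed from $\Sigma(x)$ are therefore

$$\alpha_{ij|S}=\operatorname{sign}(a_{ij|S})\sqrt{r_{ij|S}}.$$

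They have all four properties that Otneim and Tjøstheim (2022) seek for the LGPC. They lie in $(-1,1)$, reduce to the partial correlation for Gaussian variables, are invariant under increasing transformations, and vanish identically exactly under conditional independence. The local correlation $\rho_{ij}=\alpha_{ij|\emptyset}$ automatically depends on $(x_i,x_j)$ alone.

## 4 The exact distributions

### 4.1 Tree laws

For real $n>0$, let $\chi_n$ be the law on $(0,\infty)$ with density proportional to $t^{n-1}e^{-t^2/2}$. Take a finite tree, possibly a single vertex, and give each vertex $v$:

- a *scale* $R_v\sim\chi_{n_v}$, except that at most one vertex, the *anchor*, may have $R_v=1$;
- a nonsingular normal vector with standard margins, possibly of dimension zero, whose components are *numerators of order* $m=1$;
- finitely many further numerators, possibly none, each with density proportional to $e^{-t^{2m}/2}$ on $\mathbb R$ for some integer *order* $m\ge2$.

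The scales, the normal vectors and the further numerators are mutually independent. A **tree law** is the joint law of the variables

$$\frac{R_w}{R_v}\quad\text{for each edge }vw,\qquad\qquad \frac{N}{R_v^{1/m}}\quad\text{for each numerator $N$ of order $m$ at }v.\tag{7}$$

Each edge is used once, in either orientation.

### 4.2 Classification

**Theorem 1.** *Let $X$ be regular and indecomposable, with $p\ge3$. The following are equivalent.*

- *(a) $X$ is exact at all points of a set of positive probability.*
- *(b) $X$ is exact.*
- *(c) $X$ is totally simplified and satisfies the cycle identity (4).*
- *(d) After strictly monotone transformations of its coordinates, $X$ has a tree law.*

*Proof.* See the Appendix, Sections 7.1–7.4.

The main step is that (c) implies (d). A third variable forces the local covariance matrix of each dependent pair to be quadratic in suitable coordinates. Full support then leaves only Gaussian pairs and pairs of ratios with a common denominator. The way in which the denominators are shared produces the tree.

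The hypotheses cannot simply be removed.

- For $p=2$, exactness only asks that at each point both slopes vanish or $0<r_{12}<1$.
- Without full support there are further examples. The Dirichlet distribution satisfies (3) on the simplex, with $\Sigma=\operatorname{diag}(x)-xx^T$.
- Analyticity excludes patchwork. Let $\phi(x_1,x_2)$ and $\psi(x_2,x_3)$ be small smooth functions with zero margins, compactly supported in $x_2<1/2$ and $x_2>1/2$ respectively. Then the density $1+\phi+\psi$ on the unit cube satisfies (c).

### 4.3 Examples

**One vertex.** An anchor with normal numerators gives the Gaussian distribution. An ordinary vertex whose normal numerators have correlation matrix $B$ gives a rescaled Student distribution, with $\Sigma(y)=B+yy^T$ and

$$\rho_{ij}(y_i,y_j)=\frac{B_{ij}+y_iy_j}{\sqrt{(1+y_i^2)(1+y_j^2)}}.$$

**A star.** The ratios $R_i/R_0$ have the inverted Dirichlet copula. When all leaves have $n_i=2$, their reciprocals have the Clayton copula.

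**A path.** Let $Y_t=R_t/R_{t-1}$ for $t=1,2,3$. Then $Y_1$ and $Y_3$ are independent, and

$$\rho_{t,t+1}=-\{(1+y_t^2)(1+y_{t+1}^{-2})\}^{-1/2}.$$

Formula (1) gives the exact local partial correlation of $Y_1$ and $Y_3$ given $Y_2$, which is negative everywhere.

For stationary time series, only the simplest trees can occur.

**Corollary 1.** *Let $\{X_t\}$ be strictly stationary with regular and exact finite-dimensional distributions, and let $X_t$ and $X_{t+1}$ be dependent. Up to monotone transformations of the coordinates, one of the following holds for every block $(X_1,\dots,X_p)$:*

1. *it is Gaussian;*
2. *it has a tree law in which all variables involve one common random scale;*
3. *it has the path law $(R_t/R_{t-1})_{t\le p}$, with independent chi variables $R_t$.*

*Proof.* See Section 7.5.

## 5 Conditional independence and simplified copulas

### 5.1 Earlier work

Baba, Shibata, and Sibuya (2004) study when partial and conditional correlations agree. Hobæk Haff, Aas, and Frigessi (2010) raised the corresponding question for copulas. Stöber, Joe, and Czado (2013) show that the Gaussian, Student and Clayton copulas are simplified. They also give conditions under which there are no other examples among normal scale mixtures and Archimedean copulas. The review by Nagler (2025) stresses how few examples are known, and notes that a copula simplified for one vine is rarely simplified for another.

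Theorem 1 assumes no model family, and to our knowledge the general tree laws are new examples. It does assume regularity and (4), so it does not contain the theorems of Stöber, Joe, and Czado.

Conditioning in a tree law rests on the independence of the sum and the ratio of two gamma variables with a common scale (see Lukacs 1955). Other independence properties on trees are studied by Massam and Wesołowski (2004), Piliszek and Wesołowski (2016), and Gyotoku, Sasada, and Wesołowski (2026). They obtain one vector of independent variables for each choice of root. Here the variables may be conditioned on in any order.

### 5.2 Results without the cycle identity

One might hope to enlarge the class by keeping the recursion (2) and giving up the symmetry of $\Sigma$. Under the trivariate null hypothesis of conditional independence, nothing is gained.

**Corollary 2.** *Let $(X_1,X_2,X_3)$ be regular and totally simplified. Suppose that $X_1\perp X_2\mid X_3$ and that neither $X_1$ nor $X_2$ is independent of $X_3$. Then, up to monotone transformations, $X$ is Gaussian or is distributed as $(M_1/R,\,M_2/R,\,R)$. Here $M_1,M_2,R$ are independent, $R$ is a chi variable, and each $M_i$ is either a chi variable or a $\chi_{1/m}$ variable, $m\in\mathbb N$, with an independent fair sign.*

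*Proof.* See Section 7.5.

Away from the null hypothesis we have not determined whether (4) can fail. The next result shows that dropping it introduces no free functions in the nondegenerate case.

**Theorem 2.** *Let $C$ and $\tilde C$ be regular totally simplified copulas of dimension $p\ge3$. Let $x$ be a point at which all $r_{ij}$ and $r_{ij|k}$ of $C$ lie in $(0,1)$. If the pair copulas of $C$ and $\tilde C$ have the same Taylor polynomials of degree six at $x$, then $C=\tilde C$.*

*Proof.* See Section 7.6.

## 6 Conclusion and outlook

Among regular indecomposable distributions of three or more variables, local Gaussian conditioning is exact precisely for the tree laws. For any other such distribution, no local covariance matrix can reproduce both the pairwise and the conditional slopes on a set of positive probability. This applies in particular to matrices fitted by local likelihood.

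The result concerns exactness. It does not measure how good an approximation the LGPC is, and it does not say that local likelihood recovers the exact matrix for a non-Gaussian tree law. Those laws provide test cases in which the exact local partial correlation is known in closed form.

Two questions remain open: whether (4) can be removed from Theorem 1(c), and what the classification becomes without full support.

## 7 Appendix

### 7.1 Tree laws are exact

Let $Y$ have a tree law and fix $k$. We claim that

$$Y_i=\mu_i(Y_k)+s_i(Y_k)\,Y_i',\qquad i\ne k,\tag{8}$$

where $\mu_i$ and $s_i>0$ are analytic, and $Y'$ has a tree law and is independent of $Y_k$. There are three cases.

1. Let $Y_k=R_w/R_v$, with neither vertex the anchor. Then $R=(R_v^2+R_w^2)^{1/2}\sim\chi_{n_v+n_w}$ is independent of $Y_k$. Moreover $R_v=R(1+Y_k^2)^{-1/2}$ and $R_w=Y_kR_v$. Contract the edge to one vertex with scale $R$.
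2. Let $Y_k=N/R_v^{1/m}$, with $v$ not the anchor. Since $|N|^m\sim\chi_{1/m}$, the variable $R=(R_v^2+N^{2m})^{1/2}$ is a chi variable independent of $Y_k$, and $R_v=R(1+Y_k^{2m})^{-1/2}$. Delete $N$ and replace $R_v$ by $R$. If $m=1$, replace the other normal numerators at $v$ by their standardized residuals on $N$.
3. Let $Y_k$ involve the anchor. If $Y_k=R_w^{\pm1}$, merge $w$ into the anchor. If $Y_k=N$, delete $N$ and take residuals as in case 2.

Each case gives (8). By iteration, the law given $Y_S=y_S$ is the image of a fixed tree law under a coordinatewise increasing affine map that is analytic in $y_S$. Each variable in (7) has a positive analytic density on $\mathbb R$ or $(0,\infty)$. Hence $Y$ is regular and totally simplified.

To construct $\Sigma$, regard $Y$ as a function on a Euclidean space. Its coordinates are the random scales, the whitened normal vectors, and $\operatorname{sign}(N)|N|^m$ for the numerators of order $m\ge2$.

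Suppose first that none of the latter numerators vanishes. The gradients $\nabla Y_i$ are then linearly independent, because a tree has no cycles and there is at most one anchor. In cases 1 and 2, $Y_k$ is a function of the polar angle in a two-dimensional subspace, and rotation in that subspace keeps $Y'$ fixed. In case 3, $Y_k$ is a function of one linear coordinate, and translation along it keeps $Y'$ fixed. These motions are parallel to $\nabla Y_k$, so (8) gives

$$a_{ik}=\langle\nabla Y_i,\nabla Y_k\rangle/|\nabla Y_k|^2.$$

Take $\Sigma$ to be the Gram matrix of the gradients.

If $Y_i=0$ for a numerator of order at least two, then (8) gives $a_{ik}=a_{ki}=0$ for all $k\ne i$. Use an identity block for such indices and the Gram matrix for the others.

This proves the first equation of (3). Equations (2) are now the normal equations for $\Sigma$, and they give the second. Thus (d) implies (b).

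Clearly (b) implies (a). Under (a), condition (i) of Proposition 1 and (4) hold on a set of positive measure, so (c) follows. It remains to show that (c) implies (d).

### 7.2 Quadratic pairs

In Sections 7.2–7.4 we assume (c). Fix a small open box on which no $1-r_{ij}$, and no slope $a_{ij}$ of a dependent pair, has a zero.

Call a dependent pair, say $(1,2)$, **quadratic** if there are coordinates $y_i=y_i(x_i)$ on the box in which $a_{12}=Q_{12}/Q_{22}$ and $a_{21}=Q_{12}/Q_{11}$, where

$$Q=\kappa\,yy^T+cy^T+yc^T+B.\tag{9}$$

Here $\kappa$ is a constant, $c$ a constant vector and $B$ a constant symmetric matrix. Put $\psi_i=\kappa y_i+c_i$.

Call coordinates **balanced** for the pair if $a_{12}=\varepsilon_2\rho$ and $a_{21}=\varepsilon_1\rho$ for some function $\rho$ and signs $\varepsilon_i=\pm1$. Since $r_{12}\ne1$, the equations

$$\partial_1\rho=h_{21}-\varepsilon_1\rho\,h_{12},\qquad \partial_2\rho=h_{12}-\varepsilon_2\rho\,h_{21}\tag{10}$$

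then define functions $h_{12}$ and $h_{21}$ of $(x_1,x_2)$.

Lemmas 2 and 4 below adapt two ideas from geometry: Dupin's theorem on orthogonal coordinates, and the theory of functions whose Hessian is proportional to the metric (Tashiro 1965). The proofs are direct calculations.

**Lemma 2.** *If $h_{12}$ depends only on $x_1$ and $h_{21}$ only on $x_2$, the pair is quadratic in any coordinates solving $y_i''=\varepsilon_ih_{ij}y_i'$, with $Q_{ii}=\varepsilon_i(y_i')^2$. For any quadratic pair, the coordinates $y_i$ are unique up to affine maps, and given the coordinates, $Q$ is unique up to a constant factor.*

*Proof.* Put $Q_{12}=\rho y_1'y_2'$ and $\psi_i=h_{ij}y_i'$. The slopes in the coordinates $y$ have the required form, and (10) gives

$$\frac{\partial Q_{12}}{\partial y_1}=\psi_2,\qquad \frac{\partial Q_{12}}{\partial y_2}=\psi_1,\qquad \frac{dQ_{ii}}{dy_i}=2\psi_i.$$

Hence $d\psi_1/dy_1=d\psi_2/dy_2$ is a constant $\kappa$, and integration gives (9).

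Conversely, a quadratic pair is balanced by the coordinates $dx_i=|Q_{ii}|^{-1/2}dy_i$. Fix these coordinates and consider any quadratic representation. The ratio $a_{12}/a_{21}$ shows that $\varepsilon_iQ_{ii}/(y_i')^2$ is the same for $i=1,2$, and hence constant. Divide $Q$ by this constant. Reversing the calculation shows that the functions $\varepsilon_iy_i''/y_i'$ solve (10). They are therefore uniquely determined. ∎

**Lemma 3.** *For a quadratic pair, the coordinates $y_i$ can be chosen so that they extend to strictly monotone functions on $I_i$ and, with $Y_i=y_i(X_i)$, one of the following holds.*

- ***Gaussian pair.*** *$\kappa=0$, $c=0$, and $(Y_1,Y_2)$ is normal.*
- ***Ratio pair.*** *$Q=B+yy^T$, each $y_i^2$ is analytic on $I_i$, and $(Y_1,Y_2)$ is distributed as $(M_1,M_2)/R$, with $R\sim\chi_n$ independent of $(M_1,M_2)$.*

*In a ratio pair, each $M_i$ has one of three types, and at most one is constant:*

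| Type | $M_i$ | $B_{ii}$ |
|---|---|---|
| constant | $1$ | $0$ |
| positive | $\chi_{n_i}$ | $1$ |
| signed | $\chi_{1/m}$ with a fair sign, $m\in\mathbb N$ | $1$ |

*If $B_{12}=0$, then $M_1$ and $M_2$ are independent. Otherwise they are standard bivariate normal with correlation $B_{12}\in(-1,1)$.*

*Proof.* If $\kappa\ne0$, rescale $Q$ and shift $y$ so that $\kappa=1$ and $c=0$.

We first record equations for the density $f$ in the coordinates $y$. Put $\zeta_k=\sum_lQ_{lk}\,\partial/\partial y_l$. For $d$ variables whose slopes are given by a matrix (9), equation (6) becomes

$$\zeta_k\log f=Q_{kk}f_k'/f_k-(d-1)\psi_k=:\mu_k(y_k).\tag{11}$$

Direct calculation gives $[\zeta_1,\zeta_2]=\psi_2\zeta_1-\psi_1\zeta_2$. Applying this to $\log f$ gives

$$Q_{12}(\mu_2'-\mu_1')=\psi_2\mu_1-\psi_1\mu_2.\tag{12}$$

If $Q=B+yy^T$, then $D=\det Q=\det B+y^T\operatorname{adj}(B)y$ satisfies

$$\zeta_kD=2y_kD.\tag{13}$$

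*Case A: $\kappa B_{12}\ne c_1c_2$.* As $x_2$ varies in the box, the fields $a_{12}\partial_1$ span the same space as $\partial/\partial y_1$ and $y_1\partial/\partial y_1$. These two fields therefore extend analytically to $I_1$. Their ratio extends $y_1$ meromorphically. It has no critical points away from its poles, because the first field applied to it gives $1$. The same holds for $y_2$, and the formulas for the slopes persist.

For generic $y_2$, the form $(Q_{12}/Q_{11})\,dy_1$ has a pole at $y_1=\infty$, since the numerator has degree one and the denominator degree at most two. This form is a multiple of the analytic form $a_{21}dx_1$. Hence $y_1$ has no poles and is a global coordinate, and likewise $y_2$.

The quantile curves induce increasing affine bijections of the range of $y_1$. A finite endpoint of the range would be fixed by all of them, so $Q_{12}$ would vanish there for all $y_2$. This is impossible in Case A. Thus both ranges equal $\mathbb R$. As the slopes are finite, $Q_{11}$ and $Q_{22}$ have no real zeros. This excludes $\kappa=0$, for which $c_1c_2\ne0$. So $Q=B+yy^T$ with $B_{ii}>0$ and $B_{12}\neq0$, and we scale to $B_{ii}=1$.

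Set $y_2=0$, and then $y_1=0$, in (12). It follows that each $\mu_i$ is a polynomial of degree at most two with quadratic coefficient $\mu_j(0)/(2B_{12})$, and that $\mu_1'(0)=\mu_2'(0)$. The cubic terms of (12) force the quadratic coefficients to vanish. Hence $\mu_k=-\nu y_k$ for a constant $\nu$.

By (11) and (13), $f|D|^{\nu/2}$ is locally constant where $D\ne0$. Integrability excludes $\nu=0$. Since $f$ is positive and finite, $D$ has no zeros. As
$$D=1-B_{12}^2+y_1^2-2B_{12}y_1y_2+y_2^2,$$
we get $|B_{12}|<1$, and $f$ is the stated Student density.

*Case B: $\kappa B_{12}=c_1c_2$.* Now $Q_{12}$ factorizes. By analytic continuation, $a_{12}=e_1(x_1)k(x_2)$ and $a_{21}=e_2(x_2)g(x_1)$ everywhere. Let $J_i$ be the maximal interval around the side of the box on which $e_i\ne0$. By Lemma 1, $t_i=\int dx_i/e_i$ maps $J_i$ onto $\mathbb R$.

Suppose that $\kappa=0$, and say $c_1=0$. We may take $t_2=y_2$. If $c_2\neq0$, then $Q_{22}$ has a zero and $a_{12}$ has a pole. Hence $c=0$, and we may take $t_1=y_1$ too. The analytic form $g\,dx_1$ is a nonzero multiple of $dy_1$, so its integral diverges at both ends of $J_1$. This forces $J_1=I_1$, and likewise $J_2=I_2$. By (12), $\mu_1'=\mu_2'$ is constant. The matrix $B$ is invertible by Lemma 1, so $\log f$ is quadratic and the pair is Gaussian.

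Suppose instead that $\kappa=1$, $c=0$ and $B_{12}=0$. Choose $y_i>0$ on the box. We may take $t_i=\log y_i$, so $y_i$ maps $J_i$ onto $(0,\infty)$. The absence of poles gives $B_{ii}\ge0$, and we scale to $B_{ii}\in\{0,1\}$. By Lemma 1 they are not both zero.

The form $g\,dx_1$ is a nonzero multiple of $d\log(B_{11}+y_1^2)$. Therefore $q=y_1^2$ extends analytically to $I_1$, with
$$B_{11}+q>0,\qquad e_1q'=2q.$$
Thus $q$ and $e_1$ have the same zeros, and every critical point of $q$ is a zero. By Rolle's theorem there is at most one zero. If there is none, then $J_1=I_1$.

If there is a zero, then $B_{11}=1$. On the other side of it, $\log|q|$ again ranges over $\mathbb R$ by Lemma 1, so $q>-1$ forces $q>0$. Hence $q=s^{2m}$ for an integer $m\ge1$ and an analytic coordinate $s$ mapping $I_1$ onto $\mathbb R$. In this case extend $y_1$ as $\operatorname{sign}(s)|s|^m$. Treat $y_2$ in the same way.

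On $J_1\times J_2$, equation (12) reads $\mu_1'+\mu_1/y_1=\mu_2'+\mu_2/y_2$. Thus $\mu_k=-\nu y_k+\nu_k/y_k$. Since $D>0$, the three constants determine $f$ up to a factor. For $(B_{11},B_{22})=(1,1)$ and $(0,1)$, the solutions of (11) are respectively

$$y_1^{n_1-1}y_2^{n_2-1}(1+y_1^2+y_2^2)^{-(n+n_1+n_2)/2},\qquad y_1^{-n-n_2-1}y_2^{n_2-1}e^{-\lambda(1+y_2^2)/y_1^2}.$$

Integrability makes $n$, $n_i$ and $\lambda$ positive. In the second case, rescale $y_1$ so that $\lambda=1/2$. These are the densities of the stated ratios.

If $y_i$ has a zero, the density in the coordinate $s$ contains the factor $s^{mn_i-1}$. It must be positive and finite at $s=0$, so $n_i=1/m$. Analytic continuation to $s<0$ gives the signed type. ∎

For a ratio pair $(i,j)$, write $y_{ij}$ for the resulting function on $I_i$, chosen increasing if its type is signed. It is unique by Lemma 2. Indeed, $c=0$ fixes the origin, and the scale is fixed by $B_{ii}=1$ or by $1/Y_i$ being a chi variable. The law of $Y_i$ determines its type, $n$, and the law of $M_i$. We also note that

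$$r_{12}=\frac{(B_{12}+y_1y_2)^2}{(B_{11}+y_1^2)(B_{22}+y_2^2)}\in[0,1).\tag{14}$$

### 7.3 Triples

**Lemma 4.** *Suppose that all three pairs in $\{1,2,3\}$ are dependent. Then they are all Gaussian pairs, or they are all ratio pairs and $y_{ij}=y_{ik}$ for distinct $i,j,k$.*

*Proof.* Fixing $x_3$ in (4) shows that $a_{12}/a_{21}=\sigma_1(x_1)/\sigma_2(x_2)$ on the box, for some functions $\sigma_1,\sigma_2$. By (4) again, $\sigma_1a_{31}/a_{13}=\sigma_2a_{32}/a_{23}$, so this is a function $\sigma_3(x_3)$. Choose coordinates in which $\sigma_i=\varepsilon_i=\pm1$. All three pairs are then balanced, with $\rho_{ij}=\varepsilon_ja_{ij}=\rho_{ji}$.

Put $G_k=\varepsilon_k\xi_k$ and $\pi_i=\rho_{jk}-\varepsilon_i\rho_{ij}\rho_{ik}$. We claim that

$$[G_1,G_2]=h_{21}(G_1-\varepsilon_2\rho_{12}G_2)-h_{12}(G_2-\varepsilon_1\rho_{12}G_1).$$

The first two components agree by (10), and the third then agrees by property 3 of Proposition 1. The third component reads

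$$G_1\rho_{23}-G_2\rho_{13}=h_{21}\pi_2-h_{12}\pi_1.$$

Equation (10) also gives $G_1\rho_{23}=h_{23}\pi_2+h_{32}\pi_3$ and $G_2\rho_{13}=h_{13}\pi_1+h_{31}\pi_3$. Define

$$E_1=\pi_1(h_{12}-h_{13}),\qquad E_2=\pi_2(h_{23}-h_{21}),\qquad E_3=\pi_3(h_{31}-h_{32}).$$

We have shown that $E_1+E_2-E_3=0$. Together with its two cyclic shifts, this gives $E_1=E_2=E_3=0$. Hence, whenever $\pi_i\not\equiv0$, the functions $h_{ij}$ and $h_{ik}$ coincide and equal some function $h_i(x_i)$.

At most one $\pi_i$ vanishes identically, since otherwise some $r_{ij}\equiv1$. Suppose that $\pi_2\equiv0$, so that $\rho_{13}=\varepsilon_2\rho_{12}\rho_{23}$. We show that $h_{21}=h_{23}$ still holds. By (10),

$$\varepsilon_2\rho_{23}h_{21}=\partial_1\rho_{13}+\varepsilon_1\rho_{13}h_1=h_3,$$

and similarly $\varepsilon_2\rho_{12}h_{23}=h_1$. Thus $h_{21}$ and $h_{23}$ depend only on $x_2$, and Lemmas 2 and 3 apply to all three pairs. Now $0\le r_{13}=r_{12}r_{23}\le r_{12}$ everywhere. If $(1,2)$ were a ratio pair with $B_{22}=1$, then (14) would give $\inf_{x_2}r_{12}=0$, and hence $r_{13}\equiv0$. So $(1,2)$ is Gaussian or has $B_{22}=0$. In either case $r_{12}$ is free of $x_2$, and

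$$0=\partial_2\rho_{12}=h_1-\varepsilon_2\rho_{12}h_{21}=\varepsilon_2\rho_{12}(h_{23}-h_{21}).$$

In all cases, Lemma 2 now gives the same coordinate $y_i$ and the same $Q_{ii}$ in both pairs containing $i$. In particular, $\kappa=Q_{ii}''/2$ is common to the three pairs. For ratio pairs, the normalizations in Lemma 3 give $y_{ij}^2=y_{ik}^2$ on the box. Analyticity and the sign convention give $y_{ij}=y_{ik}$ on $I_i$. ∎

**Lemma 5.** *Suppose that $(1,2)$ and $(2,3)$ are dependent and $(1,3)$ is independent. Then both dependent pairs are Gaussian, or both are ratio pairs. In the latter case $y_{21}$ and $y_{23}$ have positive type and $y_{21}y_{23}=1$.*

*Proof.* Components 1 and 3 of $[\xi_1,\xi_3]$ vanish, so the bracket is zero by property 3. Its second component shows that $a_{21}/a_{23}$ is free of $x_2$. Thus $a_{21}$ and $a_{23}$ factorize with a common factor $e_2(x_2)$.

The first component of $[\xi_2,\xi_3]$ is $-a_{23}\partial_2a_{12}$. By property 3 it equals $a_{12}$ times a function of $(x_2,x_3)$. Hence $a_{12}$ factorizes, and by symmetry so does $a_{32}$.

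Pass to the coordinates $t_i\in\mathbb R$ of Lemma 1. The slopes become

$$a_{21}=g(t_1),\qquad a_{23}=\tilde g(t_3),\qquad a_{12}=k(t_2),\qquad a_{32}=\tilde k(t_2),$$

all analytic on $\mathbb R$. The fields $\xi_2=(k,1,\tilde k)$ and $\xi_3=(0,\tilde g,1)$ have bracket $(-\tilde gk',\ \tilde k\tilde g',\ -\tilde g\tilde k')$. Property 3 for this bracket and for $[\xi_2,\xi_1]$ gives

$$\tilde g'=\tilde g(\tilde\gamma+\delta\tilde g),\qquad g'=g(\gamma-\delta g),\tag{15}$$

where
$$\gamma=-\frac{\tilde k'}{k\tilde k},\qquad \tilde\gamma=-\frac{k'}{k\tilde k},\qquad \delta=\gamma k-\tilde\gamma\tilde k.$$

These three functions of $t_2$ are constant. This follows at once from (15) if $g$ or $\tilde g$ is nonconstant. If both are constant, then (15) gives $\delta(1-gk-\tilde g\tilde k)=0$. The second factor is $\det A_{\{1,2,3\}}\not\equiv0$, so $\delta=\gamma=\tilde\gamma=0$.

The definitions also give

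$$k'=k(\delta-\gamma k),\qquad \tilde k'=-\tilde k(\delta+\tilde\gamma\tilde k).\tag{16}$$

A nonzero solution of $w'=\lambda w^2$ with $\lambda\neq0$ cannot exist on all of $\mathbb R$. By (15) and (16), the three constants are therefore all zero or all nonzero. If they are zero, the slopes are constant and both pairs are Gaussian by Lemma 3.

Otherwise, put $y_1=e^{\gamma t_1/2}$ and $y_2=e^{\delta t_2/2}$. Solving the logistic equations gives

$$\frac{\delta g}{\gamma}=\frac{y_1^2}{B_{11}+y_1^2},\qquad \frac{\gamma k}{\delta}=\frac{y_2^2}{B_{22}+y_2^2}$$

for constants $B_{ii}$. Thus $(1,2)$ is quadratic with $\kappa=1$ and $B_{12}=0$, and is a ratio pair. The same holds for $(2,3)$. The identity $\gamma k/\delta-\tilde\gamma\tilde k/\delta=1$ now reads

$$\frac{y_{21}^2}{\beta+y_{21}^2}+\frac{y_{23}^2}{\tilde\beta+y_{23}^2}=1,\qquad \beta,\tilde\beta\in\{0,1\}.$$

Neither term vanishes identically, so $\beta=\tilde\beta=1$ and $y_{21}^2y_{23}^2=1$. This holds on all of $I_2$ by analyticity. Neither function has a zero, so both have positive type. ∎

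### 7.4 Completion of the proof of Theorem 1

Let $\mathcal G$ be the graph on $\{1,\dots,p\}$ that joins the dependent pairs. If it were disconnected, the product of the laws of its components would be totally simplified with the same bivariate margins as $X$. Property 2 would then make $X$ decomposable. So $\mathcal G$ is connected. Since $p\ge3$, Lemmas 4 and 5 show that its edges are all Gaussian pairs or all ratio pairs.

In the first case, transform to standard normal margins. The slope matrix is then constant and invertible. By (6), $\log f$ is quadratic, so $X$ is Gaussian. From now on, assume that all edges are ratio pairs.

*Cliques.* For distinct neighbours $j,k$ of $i$, we have $y_{ij}=y_{ik}$ if $j$ and $k$ are adjacent, and $y_{ij}=1/y_{ik}$ if they are not. These alternatives exclude each other. The neighbours of $i$ therefore form at most two cliques, with no edges between them. So each edge of $\mathcal G$ lies in exactly one maximal clique, and each variable lies in one or two.

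For a maximal clique $v$ containing $i$, write $y_{iv}$ for the common function $y_{ij}$, $j\in v$. All pairs in $v$ have the same denominator parameter $n_v$, since the law of a single $Y_{iv}$ determines it. If $i$ lies in both $v$ and $w$, then $Y_{iv}=1/Y_{iw}$. Hence $Y_{iv}$ is distributed as a ratio of independent $\chi_{n_w}$ and $\chi_{n_v}$ variables.

*The tree.* Form a graph $\mathcal T$, starting with the maximal cliques as vertices.

- A variable in two cliques becomes an edge between them.
- A variable of positive type in only one clique becomes an edge to a new leaf with parameter $n_i$.
- Each variable of constant type becomes an edge to one common anchor.

This graph is connected. It has no multiple edges, since two cliques share at most one variable and a clique has at most one variable of constant type.

Suppose that $\mathcal T$ has a cycle $v_0,\dots,v_L=v_0$ with $L\geq3$, and let variable $l$ join $v_{l-1}$ to $v_l$. Use the coordinates
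$$t_l=\log y_{l,v_l}=-\log y_{l,v_{l-1}},$$
taking whichever expression is defined if one end is the anchor.

In a ratio pair with $B_{12}=0$, the slope of $\log y_2$ on $\log y_1$ is $y_1^2/(B_{11}+y_1^2)$. Let $\theta_l$ be this quantity for variable $l$ in the clique $v_l$, and put $\theta_l=0$ if $v_l$ is the anchor. Then

$$a_{l+1,l}=-\theta_l,\qquad a_{ll}=1,\qquad a_{l-1,l}=-(1-\theta_l).$$

The other slopes among these variables vanish, because the variables concerned share no clique. Every column of their slope matrix thus sums to zero, contrary to property 1. Hence $\mathcal T$ is a tree.

*The numerators.* Each signed variable lies in one clique $v$. Make it a numerator of order $m$ at $v$, using its analytic coordinate $s$. We must check that the matrix $B$ of the $d$ signed variables of order one at $v$ is positive definite.

Their margin has slopes given by $Q=B+yy^T$ on $\mathbb R^d$, and $f_k\propto(1+y_k^2)^{-(n_v+1)/2}$. By (11), $\zeta_k\log f=-(n_v+d)y_k$. By property 1, $D\not\equiv0$, and by (13), $f|D|^{(n_v+d)/2}$ is locally constant where $D\neq0$. Since $f$ is finite, $D$ has no zeros. Therefore $\det B=D(0)\ne0$, and $1+y^TB^{-1}y$ never vanishes. So $B$ is positive definite.

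We have constructed a tree law. By Lemma 3, it has the same bivariate margins as the transformed vector $X$ within each clique. All other pairs are independent under both laws. Both laws are regular and totally simplified, so they coincide by property 2. ∎

### 7.5 Proofs of the corollaries

*Corollary 1.* Every block has a connected dependence graph, so Theorem 1 applies to all blocks of length at least three. Suppose that the consecutive pairs are not Gaussian.

If there is dependence only at lag one, extend the block by one variable at each end. Each original variable then lies in two cliques, and these variables are consecutive edges of $\mathcal T$. This gives the path law.

If there is dependence at a lag $d\ge2$, then $t,t+1,\dots,t+d$ is a cycle in $\mathcal G$ for long blocks. Every cycle of $\mathcal G$ lies in one clique, because removing a variable that joins two cliques separates them. So any three consecutive variables form a triangle. Each edge lies in only one maximal clique, and hence the whole block is one clique. ∎

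*Corollary 2.* Conditional independence and (2) give $a_{12}=a_{13}a_{32}$ and $a_{21}=a_{23}a_{31}$. All three pairs are therefore dependent, and both sides of (4) equal $r_{13}r_{23}$. Theorem 1 applies, with a single clique. If the law is not Gaussian, the proof of Lemma 4, with $\pi_3\equiv0$, shows that variable 3 has constant type. Conditional independence given $R$ then makes $M_1$ and $M_2$ independent. ∎

### 7.6 Proof of Theorem 2

By property 2 it suffices to show that the pair copulas agree, so we may take $p=3$. Move $x$ to the origin. Suppose that the differences $\tilde C_{ij}-C_{ij}$ are not all zero, and let $d\ge7$ be the lowest degree that occurs in their Taylor series. Let $\Phi_{ij}=\Phi_{ji}$ be the part of degree $d$ of the difference, divided by the density of $C_{ij}$ at $x$. Below, $a_{ij}$, $b_{ij}$ and the coefficients of $\xi_k$ are frozen at $x$.

Since $a_{ij}=-\partial_j^2C_{ij}/\partial_i\partial_jC_{ij}$, the slopes of the two copulas differ by $-\xi_j\partial_j\Phi_{ij}$ in degree $d-2$. Both copulas satisfy $\det(\xi_j,\xi_k,[\xi_j,\xi_k])=0$. The plane spanned by $\xi_j$ and $\xi_k$ is the kernel of $dx_i-b_{ij}dx_j-b_{ik}dx_k$. Subtracting the two determinant equations and taking the terms of degree $d-3$ therefore gives

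$$\xi_j\xi_k\big\{\partial_k\Phi_{ik}-\partial_j\Phi_{ij}+(b_{ik}\partial_j-b_{ij}\partial_k)\Phi_{jk}\big\}=0\tag{17}$$

for distinct $i,j,k$.

Apply $\partial_2\partial_3$ to the three equations (17). This removes $\Phi_{12}$ and $\Phi_{13}$. It follows that $\Psi=\partial_2\partial_3\Phi_{23}$ is annihilated by

$$\xi_2\xi_3\eta,\qquad \xi_1\xi_3\partial_3,\qquad \xi_1\xi_2\partial_2,\qquad\text{where }\eta=b_{13}\partial_2-b_{12}\partial_3.$$

Regard these as binary cubic forms in $(\partial_2,\partial_3)$. Since $r_{23}\ne1$, the greatest common divisor of the last two is $\xi_1=a_{21}\partial_2+a_{31}\partial_3$. This is not proportional to $\xi_2$ or $\xi_3$, because $b_{31}$ and $b_{21}$ are nonzero. Nor is it proportional to $\eta$, because (2) and (5) give

$$b_{12}a_{21}+b_{13}a_{31}=1-(1-r_{12})(1-r_{13|2})>0.$$

The three cubics thus have no common factor, and their span contains two coprime cubics. By Sylvester's resultant, these generate all binary forms of degree at least five. As $\Psi$ is homogeneous of degree $d-2\ge5$, it is zero.

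The same argument applies to the other pairs, so $\Phi_{ij}=q_{ij}x_i^d+q_{ji}x_j^d$ for constants $q_{ij}$. Since $a_{jk}\ne0$, the coefficient of $x_j^{d-3}$ in (17) gives $q_{ji}=b_{ik}q_{jk}$. Interchanging $i$ and $k$ gives $q_{jk}=b_{ki}q_{ji}$. But $b_{ik}b_{ki}=r_{ik|j}\ne1$, so all the constants vanish. This contradicts the choice of $d$. The pair copulas therefore have the same Taylor series, and they agree by analyticity. ∎
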